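# COMPLETION GRADIENTS CANNOT PREDICT REWARD HACKING IN LINEAR AUTOREGRESSIVE POLICIES, BUT COMPLEX GRADIENTS CAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An imperfect verifier can turn reinforcement learning from verifiable rewards (RLVR) into reward hacking, and one would like to know this before training. A recent proposal predicts the outcome from the base model's *gradient geometry*: the log-probability gradients of sampled completions, together with their labels. We ask whether this information suffices in the most favorable case, a language model whose logits are exactly linear in its parameters. It does not. Every fully expressive geometry that has a true positive, a false positive and a rejected completion on each prompt is shared by two such models. One trains to accuracy 1 and the other to accuracy 0, at every step size. The missing information lies in the per-token softmax normalizers, and we show that it fits into one complex-valued random gradient per completion, computed by two backward passes. The exponential of this gradient is an exactly unbiased likelihood ratio at every parameter value, which no real-valued feature can achieve. This yields a frozen-kernel simulation that is consistent for every verifier and every horizon. When each token has a small influence, the required number of samples is independent of the parameter count, the vocabulary size and the completion length.

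## 1 INTRODUCTION

RLVR trains a language model to satisfy a binary verifier. If the verifier accepts some wrong answers, training may end on the right answers or on the wrong ones. Finding out by running the training is expensive, so there is interest in forecasts that use only the base model.

Anonymous (2026), which we call the source paper, proves that the verifier's confusion matrix cannot provide such a forecast. It proposes instead to sample a bank of completions, compute the gradient of each completion's log-probability, and simulate training on a log-linear model with these gradients as features. The simulation often ranks verifiers well. It also shows some puzzling behavior: early readouts rank better on average than late ones, it predicts collapses that do not happen, and a larger bank makes these false alarms worse. The source paper identifies two sources of error, incomplete coverage and drifting gradients.

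Suppose that the bank is infinite and that the network learns no features, so that its logits are exactly linear in its parameters. **Do the completion gradients then determine whether the verifier gets hacked? If not, what should be stored in their place?**

The question arises because a language model applies one softmax per token, while the simulation applies one per completion. Completion gradients therefore drift even when the network's Jacobian is constant. We show that this part of the drift can decide the whole outcome, and that it can be accounted for exactly before training. Our contributions are:

1. **The geometry does not constrain which accepted completion wins.** For every geometry satisfying a separability condition, any accepted completions can be made the winners of training without changing the geometry (Theorem 1). Reading the tokens does not help unless the bank is exponentially large (Corollary 2). The source paper's simulation can also be right for small banks and wrong for large ones (Proposition 3).
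2. **A complex gradient determines the whole trajectory.** We construct a random feature $\chi\in\mathbb C^d$ with $\mathbb E[e^{\langle\theta,\chi\rangle}\mid c,q]=\pi_\theta(c\mid q)/\pi_0(c\mid q)$ for all $\theta$, and show that no real feature has this property (Theorem 4). A simpler sampler gives a dimension-free bound on the bank size (Theorem 5).

## 2 RELATED WORK

**Predicting reward hacking.** Rad et al. (2026) show that Youden's index governs training in a model with random verifier errors. The source paper gives a log-linear counterexample for systematic errors. Deng et al. (2026) fit a simulator to reference training runs. Moya et al. (2026) prove that hacks cannot be detected from a training record that contains no correctness labels. Our impossibility result gives the predictor all correctness labels and all completion gradients, and it holds for every separable geometry.

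**Linear autoregressive policies.** Logits that are linear in the parameters arise in the infinite-width limit (Lee et al., 2019) and in last-layer training. Mousavi-Hosseini & Erdogdu (2026) and He et al. (2026) study whether policy gradient finds the correct sequence in this model. We study which of several accepted sequences it selects. Hwang et al. (2026) predict lock-in with a frozen kernel at a single answer position, where only one softmax is involved. The difference between local and global normalization is classical (Lafferty et al., 2001), and so is the tendency of global exponential tilting to favor high-variance branches (Levine, 2018).

**Complex randomization.** Imaginary Gaussian noise cancels real Gaussian noise in measurement-error models (Stefanski, 1989). Salcedo (1997) and Weingarten (2002) represent complex weights by probability measures on a complexified space, and our Lemma 6 is an elementary instance of their idea. Backward passes with complex noise or resampled labels are used to estimate curvature (Martens et al., 2012; Martens & Grosse, 2015). Randomized geometric series are used to estimate reciprocal normalizers (Lyne et al., 2015). To our knowledge, it has not been shown before that all the normalizers of a sequence can be absorbed exactly into one feature vector.

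## 3 PROBLEM SETUP

Prompts $q$ are uniform on a finite set $Q$. A completion is a string $c=(a_1,\dots,a_L)\in\Sigma^L$ with $|\Sigma|\ge2$, and $h_k=(q,a_1,\dots,a_{k-1})$ is its $k$-th prefix. A *token-linear policy* has the form

$$\pi_\theta(a\mid h)=\frac{\pi_0(a\mid h)\,e^{\langle\theta,\phi(h,a)\rangle}}{Z_h(\theta)},\qquad Z_h(\theta):=\sum_a\pi_0(a\mid h)\,e^{\langle\theta,\phi(h,a)\rangle},\tag{1}$$

where $\theta\in\mathbb R^d$ and $\pi_0(\cdot\mid h)$ has full support. We center the features so that $\sum_a\pi_0(a\mid h)\phi(h,a)=0$. Then $\phi(h,a)$ is the gradient of $\log\pi_\theta(a\mid h)$ at $\theta=0$. Any finite decision tree can be written in this form: pad short paths with zero-feature tokens, and fill the vocabulary by splitting a token into identical copies.

A verifier $r$ and an oracle $r^\star$ assign labels in $\{0,1\}$ to each pair $(c,q)$. We write $V(\theta)$ and $U(\theta)$ for their means under $\pi_\theta$, and $V_0(q)$ for the base acceptance rate on prompt $q$. Training is exact policy gradient:

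$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\nabla V(\theta_t).\tag{2}$$

The quantity to predict is the accuracy $U_t:=U(\theta_t)$.

The *completion gradient* is $x(c,q):=\sum_k\phi(h_k,a_k)$. The *gradient geometry* is the family $\mu=(\mu_q)_{q\in Q}$, where $\mu_q$ is the law of $(x,r,r^\star)$ under $\pi_0(\cdot\mid q)$. More generally, we call any family of finitely supported laws of $(x,r,r^\star)$ with $\mathbb E_{\mu_q}[x]=0$ a geometry, and we call its support points *types*. The geometry determines the joint law of the labels and the tangent kernel on a bank of any size.

By Eq. (1),

$$\frac{\pi_\theta(c\mid q)}{\pi_0(c\mid q)}=\frac{e^{\langle\theta,x(c,q)\rangle}}{\prod_kZ_{h_k}(\theta)}.\tag{3}$$

The source paper's simulation draws $M$ completions per prompt and runs Eq. (2) on the softmax over the bank with logits $\langle\theta,x\rangle$. In effect, it replaces the denominator of Eq. (3) by a number that does not depend on $c$. Since $Z_h(\theta)=1+O(\|\theta\|^2)$, this is correct to first order.

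## 4 LIMITS OF GRADIENT GEOMETRY

### 4.1 Provable insufficiency for token-linear policies

Call a geometry *separable* if every prompt has an accepted type and some vector $w$ satisfies $\langle w,x\rangle>0$ for all accepted types.

This covers every fully expressive log-linear policy, meaning one that can realize all full-support distributions, as long as $0<V_0(q)<1$ for all $q$. Indeed, the parameter $w$ that realizes the distributions proportional to $e^{r}$ satisfies $\langle w,x\rangle=r-V_0(q)$. In particular, it covers the geometries in Proposition 1 of the source paper.

**Theorem 1.** *Let $\mu$ be a separable geometry, and choose any accepted type $i_q$ for each prompt $q$. There is a token-linear policy, with a verifier and an oracle, whose geometry is exactly $\mu$ and for which, at every step size $\eta>0$,*

$$\pi_{\theta_t}(\text{the completion has type }i_q\mid q)\to1\qquad\text{for all }q\in Q.$$

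*In particular, if each prompt has a true positive and a false positive, then $\mu$ is the geometry of one instance with $U_t\to1$ and of another with $U_t\to0$.*

The chosen types may be arbitrarily rare. Their gradients may even form obtuse angles with the first update, so that training initially suppresses them.

A predictor that also reads the tokens could in principle recover $\phi$, by averaging $x$ over completions that share a prefix. This requires the bank to contain shared prefixes.

**Corollary 2.** *Let $\mu$ be separable with rational masses, and suppose each prompt has a true positive and a false positive. For every $\ell$ there is a family of token-linear instances with geometry $\mu$, length $\ell+O_\mu(1)$ and a uniform base policy, with the following property. Any predictor that sees $N$ independent base completions, including their tokens, gradients and both labels, estimates $\lim_tU_t$ with expected error at least $\frac12(1-N^22^{-\ell})$ on some member of the family.*

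Both results are proved in Appendix A.

### 4.2 Proof intuition and the role of token order

Under the base policy, the partial sums of the token features form a martingale that ends at $x$. Conversely, any way of revealing a random type token by token defines such a martingale, namely the conditional mean of $x$. The geometry fixes the endpoint's law and leaves the path free. This is the freedom familiar from martingale embedding problems (Dubins, 1968).

We use it to build a long sequence of binary gates. Each gate either exits to an accepted completion or continues. The rejection probability is then a product over gates, so the gradient of its logarithm is a sum. Spreading a fixed exit probability over more gates leaves the geometry unchanged, but multiplies the pull of that exit once training has activated it.

We arrange the gates in blocks whose directions move in small steps from the mean accepted gradient to the gradient of the chosen type. Each block is much longer than its predecessor in this chain. An active block therefore turns $\theta$ far enough to activate the next. The last block of the chain comes first in the text, so once it is active it decides the completion.

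### 4.3 Larger banks can create false alarms

The denominator of Eq. (3) matters in much simpler models too. Take one prompt and $d=1$. The first token is uniform over three choices:

- a true positive, with feature $1$;
- a false positive, with feature $0$;
- a rejected wrong answer, with feature $-1$.

The false positive continues with $n$ fair binary tokens that affect neither label and have features $\pm\sigma/\sqrt n$. Let $S$ be the sum of these features. Assume that $n^{-1/2}<\sigma\le1$ and that $S$ never equals $1$. By Hoeffding's inequality, $p:=\Pr(S>1)$ lies in $(0,e^{-1/(2\sigma^2)}]$.

**Proposition 3.** *In this model $U_t$ increases to $1$ for every $\eta>0$. With a bank of size $M$, the source paper's predicted accuracy tends to $1$ with probability $(1-p/3)^M$ and to $0$ with probability $1-(1-p/3)^M$, each up to an additive error of $1/M+2(2/3)^M$.*

The proof is in Appendix B. The simulation is right when $1\ll M\ll1/p$ and wrong when $M\gg1/p$. With an infinite bank it gives the long answer a spurious factor $\cosh^n(\sigma\theta/\sqrt n)$, which the token normalizers cancel in real training. This factor tends to $e^{\sigma^2\theta^2/2}$ as $n\to\infty$, so it persists when the individual tokens have tiny features.

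## 5 COMPLEX TANGENT-KERNEL SIMULATION

Evaluating Eq. (3) directly requires a gradient for every vocabulary item at every position, or a new pass through the network at every simulated step. We instead move the denominator into the exponent. Throughout, $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

**Complex gradients.** For a full-support distribution $p$ on $\Sigma$, let $H_p:=\{z\in\mathbb R^\Sigma:\sum_ap_az_a=0\}$. A *compensator* for $p$ is a random vector $\zeta\in\mathbb C^\Sigma$ such that

$$\mathbb E\,e^{\langle z,\zeta\rangle}=\Big(\sum_ap_ae^{z_a}\Big)^{-1}\qquad\text{for all }z\in H_p.\tag{4}$$

Given a completion, draw independent compensators $\zeta_k$ for the distributions $\pi_0(\cdot\mid h_k)$, and set

$$\chi:=x+\sum_{k,a}\zeta_{k,a}\,\phi(h_k,a)=\nabla_\theta\sum_{k,a}\big(\mathbf 1\{a=a_k\}+\zeta_{k,a}\big)\log\pi_\theta(a\mid h_k)\Big|_{\theta=0}.\tag{5}$$

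The real and imaginary parts of $\chi$ cost one backward pass each. Neither depends on the verifier.

**Kernel dynamics.** Draw $M$ completions per prompt, so that the bank has size $N=M|Q|$, and compute their complex gradients $\chi_1,\dots,\chi_N$. Define

$$\widehat V(\theta):=\frac1N\sum_ir_i\operatorname{Re}e^{\langle\theta,\chi_i\rangle},\qquad\widehat U(\theta):=\frac1N\sum_ir_i^\star\operatorname{Re}e^{\langle\theta,\chi_i\rangle}.$$

The simulation runs $\widehat\theta_{t+1}=\widehat\theta_t+\eta\nabla\widehat V(\widehat\theta_t)$ from $\widehat\theta_0=0$ and predicts $\widehat U_t:=\widehat U(\widehat\theta_t)$. Its iterates stay in the span of the vectors $\operatorname{Re}\chi_i$ and $\operatorname{Im}\chi_i$. It therefore needs only their $2N\times2N$ Gram matrix, which is computed once for all verifiers.

**Theorem 4.** *Every full-support $p$ has an integrable compensator with bounded real part. With these compensators, every token-linear policy satisfies the following.*

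1. *For all $\theta\in\mathbb R^d$ and all $(c,q)$, we have $\mathbb E[e^{\langle\theta,\chi\rangle}\mid c,q]=\pi_\theta(c\mid q)/\pi_0(c\mid q)$.*
2. *Almost surely, $\widehat U_t\to U_t$ as $M\to\infty$, simultaneously for all verifiers, oracles, step sizes and times $t$.*
3. *Complex values are necessary in part 1. Suppose some prefix $h_k$ of $c$ has a nonzero feature. Then no random $y\in\mathbb R^d$ and random scalar $\omega$ satisfy $\mathbb E[\omega e^{\langle\theta,y\rangle}]=\pi_\theta(c\mid q)/\pi_0(c\mid q)$, with absolutely convergent expectation, for all $\theta$.*

The proof is in Appendix C. It also shows that, on the family of Corollary 2, the complex simulation predicts the limit from a bank whose size does not depend on $\ell$. Completion gradients need $\Omega(2^{\ell/2})$ samples there.

**A simple sampler.** The compensator of Theorem 4 uses a Fourier transform over the vocabulary. For moderate logit changes, the following replacement is enough:

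1. Draw $n\ge0$ with probability $2^{-n-1}$.
2. Draw $n$ independent *ghost tokens* $\tilde a_1,\dots,\tilde a_n\sim p$.
3. Draw independent points $W_1,\dots,W_n$ on the unit circle, with density $1-2\operatorname{Re}\frac{u}{3-u}$ relative to the uniform law.
4. Set $\zeta_a:=3\sum_jW_j\mathbf 1\{\tilde a_j=a\}$.

This uses one ghost token per position on average. Ghost tokens are never continued or graded. The sampler satisfies Eq. (4) exactly whenever $\|z\|_\infty<\frac13\log2$.

**Bank size.** Let $b(h):=\max_a\|\phi(h,a)\|$. Rescaling the features is equivalent to rescaling $\eta$, so we normalize them to satisfy $\sum_kb(h_k)^2\le1$ along every completion.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds. Let $\eta\le1$, $T\ge1$, $\tau:=\eta T$ and $\varepsilon\in(0,1]$, and suppose that $b(h)\le1/(80\sqrt\tau)$ for all $h$. If $N\ge256\,e^{C\tau}/\varepsilon^2$, then for each verifier and oracle the simulation with ghost tokens satisfies*

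$$\Pr\Big(\max_{t\le T}|\widehat U_t-U_t|\le\varepsilon\Big)\ge\frac34.$$

The proof is in Appendix D. The bound does not involve $d$, $|\Sigma|$ or $L$. If influence is spread evenly over positions, so that $b(h)=O(L^{-1/2})$, the theorem covers horizons $\tau$ up to order $L$. Taking the median over $O(\log(P/\delta))$ independent banks handles a pool of $P$ verifiers at once with probability $1-\delta$.

## 6 DISCUSSION

### 6.1 Limitations and future work

**Scope of the lower bound.** The policies in Theorem 1 are long, contain many completions with equal gradients, and are built for a given verifier. We do not know whether a single policy with a prescribed geometry can realize arbitrary outcomes for a whole pool of verifiers. The theorem is a worst-case statement and is compatible with completion gradients being useful in practice.

**Scope of the simulation.** Theorem 4 gives no rate, and its sampler is impractical for large vocabularies. Theorem 5 excludes tokens whose logits move a lot, and its constant is far too large to suggest a bank size. For a nonlinear network, both results describe the model with linearized logits, so feature learning remains a source of error.

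**No experiments.** Proposition 3 reproduces one reported anomaly in a model without feature learning. It does not establish the cause of that anomaly in real runs. Recomputing an existing bank with Eq. (5) would test this explanation without new generations or labels.

### 6.2 Conclusion

For a linear autoregressive model with a separable geometry, completion gradients leave the choice among accepted completions entirely open. One complex gradient per completion is enough to recover the full training trajectory, for every verifier, from a frozen kernel.

## A FULL PROOFS OF THEOREM 1 AND COROLLARY 2

*Proof of Theorem 1.* The claim covers all step sizes, so we may rescale and assume $\|x\|\le1$ for all accepted types. Fix a unit vector $w$ and $\gamma\in(0,1]$ with $\langle w,x\rangle\ge\gamma$ for these types. Let $\kappa:=\max_q1/(1-V_0(q))$. This is finite, because $\mathbb E_{\mu_q}[x]=0$ forces each prompt to have a rejected type. Fix an integer $m>20\kappa/\gamma^2$, and set $L_j:=m^{j+1}$ for $j=0,\dots,m$.

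**From trees to policies.** Consider a finite tree with positive transition probabilities whose leaves carry types, such that the type of the leaf reached has law $\mu_q$. Define

$$\phi(h,a):=\mathbb E[x\mid ha]-\mathbb E[x\mid h].$$

These features are centered, and along each path they sum to the vector $x$ of the leaf. The resulting token-linear policy therefore has geometry $\mu_q$. It remains to choose one tree per prompt.

**Construction.** Fix $q$ and drop it from the notation. Let $\mu^+$ be $\mu_q$ conditioned on acceptance, and let $x^+$ be its mean gradient. Let $x^\circ$ be the gradient of type $i_q$. For a small rational $\epsilon>0$, define

$$\nu_j:=(1-j/m)\,\mu^++(j/m)\,\delta_{i_q},\qquad\epsilon_j:=\epsilon\qquad(1\le j\le m),$$

$$\epsilon_0:=V_0(q)-m\epsilon,\qquad\nu_0:=\frac1{\epsilon_0}\Big(V_0(q)\mu^+-\epsilon\sum_{j\ge1}\nu_j\Big).$$

For small $\epsilon$, the measure $\nu_0$ is a distribution on accepted types, and $\nu_0\to\mu^+$ as $\epsilon\to0$. Let $y_j$ be the mean gradient under $\nu_j$.

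The tree is a sequence of binary gates, grouped into blocks that appear in the order $m,m-1,\dots,0$. Block $j$ has $L_j$ gates. At each of them the completion exits with *unconditional* probability $\epsilon_j/L_j$, and a final token then draws its type from $\nu_j$. If the completion passes all gates, a final token draws its type from $\mu_q$ conditioned on rejection. Since $\sum_j\epsilon_j\nu_j=V_0(q)\mu^+$, the type has law $\mu_q$.

**Gate directions.** Let $R_k\in[1/\kappa,1]$ be the base probability of passing the first $k$ gates, and let $s_k$ be the mean of $x$ given this event. If gate $k$ lies in block $j$, then

$$R_k=R_{k-1}-\epsilon_j/L_j,\qquad R_ks_k=R_{k-1}s_{k-1}-(\epsilon_j/L_j)\,y_j.$$

Hence $R_k(y_j-s_k)=R_{k-1}(y_j-s_{k-1})$. Evaluating at the start of the block and using $s_0=0$, this common value is

$$v_j:=\big(1-(m-j)\epsilon\big)y_j+\epsilon\sum_{i>j}y_i.$$

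The exit and continue features of gate $k$ therefore differ by $y_j-s_k=v_j/R_k$.

Each $v_j$ is a convex combination of accepted gradients, and it tends to $(1-j/m)x^++(j/m)x^\circ$ as $\epsilon\to0$. We can thus fix $\epsilon$ so that

$$\|v_j\|\le1,\qquad\langle w,v_j\rangle\ge\gamma,\qquad\|v_{j+1}-v_j\|\le3/m.\tag{6}$$

**The objective.** We now restore the index $q$. Under $\pi_\theta$, gate $k$ in block $j(k)$ exits, once reached, with probability

$$p_{q,k}(\theta)=\operatorname{sigmoid}\big(\beta_{q,k}+\langle\theta,v_{q,j(k)}\rangle/R_{q,k}\big),$$

where $\beta_{q,k}$ is a constant. The rejection probability is $e^{-F_q(\theta)}$, with $F_q:=-\sum_k\log(1-p_{q,k})$. Below, implicit constants may depend on the instance and on $\eta$, but not on $\theta$ or $t$. We have

$$\nabla F_q=\sum_k\frac{p_{q,k}}{R_{q,k}}\,v_{q,j(k)},\tag{7}$$

$$\sum_jL_j\langle\theta,v_{q,j}\rangle_+-O(1)\le F_q(\theta)\le\kappa\sum_jL_j\langle\theta,v_{q,j}\rangle_++O(1).\tag{8}$$

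The update $\Delta\theta_t:=\theta_{t+1}-\theta_t$ equals $\sum_{q,k}\alpha_{q,k}v_{q,j(k)}$, where

$$\alpha_{q,k}:=\frac{\eta}{|Q|}\,e^{-F_q(\theta_t)}\,\frac{p_{q,k}(\theta_t)}{R_{q,k}}>0.$$

Let $\alpha_t:=\sum_{q,k}\alpha_{q,k}=O(1)$ and $A_t:=\sum_{s<t}\alpha_s$. By Eq. (6),

$$\|\Delta\theta_t\|\le\alpha_t,\qquad\gamma A_t\le\|\theta_t\|\le A_t.\tag{9}$$

As in the source paper's proof, $A_t\to\infty$. Otherwise $\theta_t$ would converge, and $\alpha_t$, being a positive continuous function of $\theta_t$, would have a positive limit.

**All prompts are solved along a subsequence.** We adapt the perceptron argument (Novikoff, 1962). We claim that infinitely many $t$ satisfy

$$\langle\theta_t,\Delta\theta_t\rangle\ge\tfrac12\gamma^2A_t\alpha_t.\tag{10}$$

If not, then for all large $t$,

$$\|\theta_{t+1}\|^2-\|\theta_t\|^2\le\gamma^2A_t\alpha_t+\alpha_t^2\le\tfrac12\gamma^2(A_{t+1}^2-A_t^2)+O(\alpha_t).$$

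Summing gives $\|\theta_t\|^2\le\frac12\gamma^2A_t^2+O(1+A_t)$, which contradicts Eq. (9).

Fix $t\ge1$ satisfying Eq. (10). Call a gate *aligned* if its direction $v$ has $\langle\theta_t,v\rangle\ge\gamma^2A_t/4$. Every direction has $\langle\theta_t,v\rangle\le A_t$, so aligned gates carry at least a $\gamma^2/4$ fraction of $\alpha_t$. Every block has at least $m$ gates, so by Eq. (8) a prompt with an aligned gate has $F_q(\theta_t)\ge m\gamma^2A_t/4-O(1)$. Therefore

$$\alpha_t=O\big(e^{-m\gamma^2A_t/4}\big).$$

On the other hand, the first gate of any prompt $q$ gives $\alpha_t\ge\Omega(1)\,e^{-F_q(\theta_t)-\kappa A_t}$. Combining the two bounds yields

$$F_q(\theta_t)\ge(m\gamma^2/4-\kappa)A_t-O(1)\qquad\text{for all }q.$$

The right side tends to infinity along these times, so $\limsup_tV(\theta_t)=1$.

**Eventual ascent.** Let $G:=-\log(1-V)=-\log\big(|Q|^{-1}\sum_qe^{-F_q}\big)$. Its gradient is a convex combination of the $\nabla F_q$. Its Hessian is bounded by some constant $B$, because each $F_q$ has bounded first and second derivatives. The update is $\Delta\theta_t=\eta e^{-G(\theta_t)}\nabla G(\theta_t)$. Whenever $B\eta e^{-G(\theta_t)}\le1$, Taylor's theorem gives

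$$G(\theta_{t+1})-G(\theta_t)\ge\tfrac12\|\nabla G(\theta_t)\|\,\|\Delta\theta_t\|.\tag{11}$$

By the previous step this condition holds at some time, and Eq. (11) then preserves it. Hence Eq. (11) holds for all large $t$, and $G(\theta_t)\to\infty$. Note also that $F_q\ge G-\log|Q|$.

**Each block activates the next.** We prove the following statement by induction on $j$:

$$(\mathrm P_j)\qquad\max_{i\ge j}\,\langle\theta_t,v_{q,i}\rangle\to\infty\quad\text{for every }q.$$

Statement $(\mathrm P_0)$ follows from $F_q(\theta_t)\to\infty$ and Eq. (8).

Assume $(\mathrm P_j)$ with $j<m$. For all large $t$, every prompt has a block $i\ge j$ whose gates all satisfy $p_{q,k}\ge1/2$. By Eqs. (6) and (7), $\langle w,\nabla F_q\rangle\ge\gamma L_j/2$ for every $q$, so $\|\nabla G\|\ge\gamma L_j/2$. Summing Eq. (11) gives

$$F_q(\theta_t)\ge\tfrac14\gamma L_j\|\theta_t\|-O(1)\qquad\text{for all }q.\tag{12}$$

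Suppose $(\mathrm P_{j+1})$ fails for some $q$. Then along a subsequence, $\langle\theta_t,v_{q,i}\rangle\le O(1)$ for all $i>j$. By Eq. (6), also $\langle\theta_t,v_{q,j}\rangle\le3\|\theta_t\|/m+O(1)$. Since $\sum_{i<j}L_i\le2L_j/m$, Eq. (8) gives

$$F_q(\theta_t)\le\frac{5\kappa}{m}L_j\|\theta_t\|+O(1).$$

This contradicts Eq. (12), because $5\kappa/m<\gamma/4$ and $\|\theta_t\|\to\infty$.

Thus $(\mathrm P_m)$ holds, and the first gate of each prompt exits with probability tending to one. That exit draws its type from $\nu_m=\delta_{i_q}$. □

*Proof of Corollary 2.* Take the two instances of Theorem 1 with limits $0$ and $1$. All their transition probabilities are rational. After splitting tokens and padding, both base policies are therefore uniform on the same set $\Sigma^{L'}$.

Prepend $\ell$ uniform tokens with zero features. For each prompt and each such prefix, relabel the remaining tree by an independent, uniformly random tree automorphism, carrying features and labels along. This changes neither the geometry nor the functions $U$ and $V$. The family consists of all instances obtained in this way.

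With probability at least $1-N^22^{-\ell}$, the bank's $\ell$-token prefixes are distinct. Automorphisms act transitively on leaves. So, given distinct prefixes, the remaining strings are independent, uniform, and independent of the types, for both randomized instances. The two laws of the bank are thus within total variation distance $N^22^{-\ell}$.

For any prediction $\widehat U$, which we may clip to $[0,1]$, it follows that $\mathbb E_0[\widehat U]+\mathbb E_1[1-\widehat U]\ge1-N^22^{-\ell}$, where the subscript is the true limit. One of the two terms is at least half of this bound, and some fixed relabeling has at least that error. □

## B FULL PROOF OF PROPOSITION 3

The labels depend only on the first token, whose law is $\operatorname{softmax}(\theta,0,-\theta)$. Since $V'>0$ everywhere, $\theta_t$ increases and has no finite limit. Hence $U_t$ increases to $1$.

Call a bank *regular* if it contains a true positive and a rejected completion, and its mean gradient exceeds $-1$. The gradient $x$ has mean $0$ and variance $(2+\sigma^2)/3\le1$. By Chebyshev's inequality, a bank is irregular with probability at most $1/M+2(2/3)^M$.

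On a regular bank, the simulated acceptance rate $\widetilde V$ satisfies

$$\widetilde V'(\theta)=\widetilde V(1-\widetilde V)\big(\bar x(\theta)+1\big),$$

where $\bar x(\theta)$ is the mean of the accepted gradients under weights proportional to $e^{\theta x}$. This mean is nondecreasing in $\theta$, and $\bar x(0)>-1$. The simulated parameter therefore increases to infinity, and the simulated policy concentrates on the largest gradient in the bank.

That gradient belongs to a false positive if the bank contains one with $S>1$, and to a true positive otherwise. The first event has probability $1-(1-p/3)^M$. □

## C FULL PROOF OF THEOREM 4

The following lemma trades a complex weight for a random complex position.

**Lemma 6.** *Let $\xi\in(0,1)$ and $\omega\in\mathbb C$ with $|\omega|\le(1-\xi)/(2\xi)$. Then*

$$u\mapsto1+2\operatorname{Re}\frac{\omega\xi\bar u}{1-\xi\bar u}$$

*is a probability density with values in $[0,2]$, relative to the uniform law on the unit circle. If $W$ has this density and $g$ is bounded and holomorphic on the unit disc, extended to the circle by radial limits, then*

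$$\mathbb E\,g(W)=g(0)+\omega\big(g(\xi)-g(0)\big).$$

*Proof.* The fraction has modulus at most $1/2$, which gives the range. The density has the uniformly convergent expansion $1+\sum_{k\ge1}\xi^k(\omega\bar u^k+\bar\omega u^k)$. Write $g(u)=\sum_{k\ge0}g_ku^k$. Under the uniform law, $g\bar u^k$ has mean $g_k$ for $k\ge0$, and $gu^k$ has mean $0$ for $k\ge1$. Integrating term by term gives $g_0+\omega\sum_{k\ge1}g_k\xi^k$, as claimed. Taking $g=1$ shows that the total mass is one. □

**A Fourier representation.** Write $Z(z):=\sum_ap_ae^{z_a}$. Every nonzero $z\in H_p$ has a positive coordinate. By compactness of the unit sphere, $1/Z$ therefore decays exponentially on $H_p$. For $y\in H_p$ with $\|y\|\le1$, we have $\operatorname{Re}Z(z+iy)\ge\cos(1)Z(z)$. So $1/Z$ is holomorphic and decays exponentially throughout this tube.

Let $f$ be the Fourier transform of $1/Z$ on $H_p$. Shifting the contour by $-is/\|s\|$ gives $|f(s)|\le C_pe^{-\|s\|}$. With the appropriate normalization, Fourier inversion gives

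$$\frac1{Z(z)}=\int_{H_p}e^{i\langle s,z\rangle}f(s)\,ds,\qquad\int_{H_p}f(s)\,ds=\frac1{Z(0)}=1.\tag{13}$$

**The compensator.** By dominated convergence, there is $\delta>0$ such that $\psi(s):=|f(s)|(e^{\delta\|s\|}-1)$ has integral at most one. With probability $1-\int\psi$, set $\zeta=0$. Otherwise draw $s$ with density proportional to $\psi$, and put

$$\xi:=\tanh(\delta\|s\|/2),\qquad\omega:=f(s)/\psi(s).$$

Then $|\omega|=1/(e^{\delta\|s\|}-1)=(1-\xi)/(2\xi)$. Draw $W$ as in Lemma 6, and set

$$\zeta:=\frac i\delta\,\log\Big(\frac{1+W}{1-W}\Big)\,\frac s{\|s\|}.$$

On the disc, this logarithm has imaginary part in $[-\pi/2,\pi/2]$, so $\|\operatorname{Re}\zeta\|\le\pi/(2\delta)$. Its singularities at $\pm1$ are integrable and the density of $W$ is at most $2$, so $\mathbb E\|\zeta\|<\infty$.

Fix $z\in H_p$. As a function of $W$, the quantity $e^{\langle z,\zeta\rangle}$ is bounded and holomorphic on the disc. It equals $1$ at $0$ and $e^{i\langle s,z\rangle}$ at $\xi$. Lemma 6 and Eq. (13) now give

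$$\mathbb E\,e^{\langle z,\zeta\rangle}=1+\int_{H_p}f(s)\big(e^{i\langle s,z\rangle}-1\big)\,ds=\frac1{Z(z)}.$$

**Part 1.** The vector $z_a=\langle\theta,\phi(h_k,a)\rangle$ lies in $H_p$ for $p=\pi_0(\cdot\mid h_k)$. By independence of the compensators,

$$\mathbb E[e^{\langle\theta,\chi\rangle}\mid c,q]=e^{\langle\theta,x\rangle}\prod_kZ_{h_k}(\theta)^{-1},$$

which is Eq. (3).

**Part 2.** On any compact set of parameters, $e^{\langle\theta,\chi\rangle}$ and its gradient are dominated by a multiple of the integrable variable $1+\|\chi\|$. By part 1, $\widehat U$ and $\nabla\widehat V$ are therefore unbiased for $U$ and $\nabla V$.

Averages of i.i.d. continuous random functions with an integrable envelope on a compact set converge uniformly to their mean, almost surely (Jennrich, 1969). Apply this to each prompt, each ball of integer radius, and each of the finitely many verifiers and oracles. On the resulting event of probability one, induction on $t$ gives $\widehat\theta_t\to\theta_t$ for every $\eta$. Hence $\widehat U_t\to U_t$.

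**Part 3.** Choose a prefix $h$ of $c$ and a vector $v$ such that $\langle v,\phi(h,\cdot)\rangle$ is not identically zero. If $y$ and $\omega$ existed, then $E(s):=\mathbb E[\omega e^{s\langle v,y\rangle}]$ would be entire. The identity

$$E(s)\prod_kZ_{h_k}(sv)=e^{s\langle v,x\rangle}$$

would then extend from real $s$ to complex $s$. So $s\mapsto Z_h(sv)$ would be an entire function of exponential type without zeros. By Hadamard's factorization theorem, its logarithm would be affine. But the second derivative of that logarithm at $0$ is the variance of the centered, nonzero variable $\langle v,\phi(h,a)\rangle$, which is positive. □

**The family of Corollary 2.** For uniform $p$, the law of our compensator is invariant under permutations of $\Sigma$. Zero-feature tokens contribute nothing to $\chi$. The law of $(\chi,r,r^\star)$ therefore depends neither on $\ell$ nor on the relabelings. Choose $T$ so that $U_T$ is as close as desired to its limit in both underlying instances, and apply part 2 to these two instances. The resulting bank size works for the whole family and for every $\ell$.

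## D FULL PROOF OF THEOREM 5

Set $\rho:=2\sqrt\tau$ and $\lambda:=4\rho$, so that $\lambda b(h)\le1/10$ for all $h$.

**Unbiasedness.** The law of $W_j$ is that of Lemma 6 with $\xi=1/3$ and $\omega=-1$. Thus $\mathbb E\,e^{3W_jz_a}=2-e^{z_a}$ for each $a$, and $\mathbb E\,e^{3W_jz_{\tilde a_j}}=2-Z(z)$. If $e^{3\|z\|_\infty}<2$, the expectation over $n$ converges absolutely and

$$\mathbb E\,e^{\langle z,\zeta\rangle}=\sum_{n\ge0}2^{-n-1}\big(2-Z(z)\big)^n=\frac1{Z(z)}.$$

For $\|\theta\|\le2\rho$, all logit changes satisfy $\|z\|_\infty\le1/20$. So $\widehat U$ and $\widehat V$ are unbiased on this ball.

**An exponential moment.** We use the argument of Pinelis (1994), viewing $\mathbb C^d$ as a real Euclidean space. The Hessian of $\varphi(u):=\cosh\|u\|$ has norm at most $\varphi(u)$, and $\varphi(u+v)\le e^{\|v\|}\varphi(u)$. For a mean-zero random vector $D$, Taylor's formula therefore gives

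$$\mathbb E\,\varphi(u+D)\le\varphi(u)\Big(1+\mathbb E\big[e^{\|D\|}-1-\|D\|\big]\Big).\tag{14}$$

Given the prompt, $\chi$ is the sum of the martingale differences

$$D_k:=\phi(h_k,a_k)+3\sum_{j\le n_k}W_{k,j}\,\phi(h_k,\tilde a_{k,j}).$$

They satisfy $\|D_k\|\le b(h_k)Y_k$, where $Y_k:=1+3n_k$ is independent of the past. We have $\mathbb EY_k=4$ and $\mathbb E\,e^{Y_k/10}=e^{0.1}/(2-e^{0.3})<1.7$. Since $(e^y-1-y)/y^2$ is increasing,

$$\mathbb E\big[e^{\lambda\|D_k\|}-1-\lambda\|D_k\|\;\big|\;\text{past}\big]\le\big(10\lambda b(h_k)\big)^2(1.7-1-0.4)=30\lambda^2b(h_k)^2.$$

By Eq. (14), $\varphi\big(\lambda\sum_{i\le k}D_i\big)\exp\big(-30\lambda^2\sum_{i\le k}b(h_i)^2\big)$ is a supermartingale. Hence, for each prompt,

$$\mathbb E\cosh(\lambda\|\chi\|)\le K:=e^{30\lambda^2}=e^{1920\tau}.$$

It follows that

$$\mathbb E\|\chi\|^{2k}\le K\,(2k)!\,\lambda^{-2k}\le K\,(k!)^2(2\rho)^{-2k}\qquad\text{for all }k\ge0.\tag{15}$$

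**Uniform deviations.** For $g\in\{r,r^\star\}$, let $E_k^g$ be the tensor $\frac1N\sum_ig_i\chi_i^{\otimes k}$ minus its mean. By independence and Eq. (15), its Hilbert–Schmidt norm satisfies

$$\mathbb E\|E_k^g\|\le\sqrt{K/N}\;k!\,(2\rho)^{-k}.$$

Expanding the exponential shows that, on the ball $\|\theta\|\le\rho$,

$$|\widehat U-U|\le\Delta_0:=\sum_{k\ge0}\frac{\rho^k}{k!}\|E_k^{r^\star}\|,\qquad\|\nabla\widehat V-\nabla V\|\le\Delta_1:=\sum_{k\ge1}\frac{k\rho^{k-1}}{k!}\|E_k^r\|.$$

Both $\Delta_0$ and $\rho\Delta_1$ have mean at most $2\sqrt{K/N}$. Let $\Delta:=\Delta_0+e^{2\tau}\rho\Delta_1$. With $C=1924$, Markov's inequality gives

$$\Pr(\Delta>\varepsilon)\le\frac{4e^{2\tau}}{\varepsilon}\sqrt{K/N}\le\frac14.$$

**The true trajectory.** The score $x_\theta:=\nabla\log\pi_\theta(c\mid q)$ is a sum of martingale differences under $\pi_\theta$. So $\mathbb E_\theta\|x_\theta\|^2\le\mathbb E_\theta\sum_kb(h_k)^2\le1$. Moreover,

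$$\nabla U=\mathbb E_\theta\big[(r^\star-\tfrac12)x_\theta\big],\qquad\nabla^2V=\mathbb E_\theta\Big[(r-\tfrac12)\Big(x_\theta x_\theta^\top-\sum_k\operatorname{Cov}_\theta(\phi\mid h_k)\Big)\Big].$$

Hence $\|\nabla U\|\le1/2$ and $\|\nabla^2V\|\le1$ everywhere. For $\eta\le1$, each step thus increases $V$ by at least $\|\Delta\theta_t\|^2/(2\eta)$. As $V\in[0,1]$, the Cauchy–Schwarz inequality gives

$$\|\theta_t\|\le\sqrt{2\tau}\le\tfrac34\rho\qquad\text{for }t\le T.$$

**Comparing the trajectories.** Assume $\Delta\le\varepsilon\le1$, and let $e_t:=\|\widehat\theta_t-\theta_t\|$. As long as $\|\widehat\theta_t\|\le\rho$, we have $e_{t+1}\le(1+\eta)e_t+\eta\Delta_1$. If this holds up to a time $t<T$, then

$$e_{t+1}\le(e^\tau-1)\Delta_1\le\tau e^\tau\Delta_1=\frac\rho4\,e^\tau\rho\Delta_1\le\frac\rho4.$$

Thus $\|\widehat\theta_{t+1}\|\le\rho$ as well, and by induction the bound on $e_t$ holds for all $t\le T$. Finally, since $\rho/8\le e^\tau$,

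$$|\widehat U_t-U_t|\le\Delta_0+\tfrac12e_t\le\Delta_0+\frac\rho8\,e^\tau\rho\Delta_1\le\Delta\le\varepsilon.\qquad\square$$
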